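# The metric entropy of deep path-norm balls and its applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the metric entropy of ReLU networks on $[0,1]^d$ with depth $L$, unbounded width and bounded path norm. For $d\ge4$ it has exact order $\delta^{-d/s_L}$, where $s_2=(d+3)/2$ and $s_{L+1}=d/2+2-d/s_L$. The same exponent holds for $d=3$. We give two applications. The first is the optimal rate for approximating Hölder functions under a norm constraint at every fixed depth, together with a strict separation of every two consecutive depths. The second is a proof that deep minimum-norm interpolation overfits in a tempered way: for every $d\ge8$ and $L\ge3$, its $L^1$ error stays between two constant multiples of the noise level. For three layers, this also holds when the Euclidean norm of the weights is minimized.

## 1 Introduction

The capacity of a very wide neural network is governed by the size of its weights (Bartlett, 1998; Neyshabur et al., 2015). For two-layer ReLU networks in a fixed dimension $d$, this capacity is known precisely. The unit ball of the path norm is as large, in metric entropy, as a ball of functions with $(d+3)/2$ derivatives (Siegel and Xu, 2024), and this number determines the optimal rates of approximation and estimation.

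For deeper networks, Rademacher bounds show only that the corresponding number lies between $d/2$ and $(d+3)/2$. To our knowledge, its value has not been determined for any depth $L\ge3$ and dimension $d\ge2$. In particular, the gap between the upper and lower approximation bounds of Jiao et al. (2023) has remained open.

The same gap obstructs the study of interpolation. On the basis of experiments, Mallinar et al. (2022) proposed that networks fitted exactly to noisy labels exhibit *tempered* overfitting, meaning that their error neither vanishes nor diverges. Joshi et al. (2024) and Kornowski et al. (2023) proved results of this kind for two-layer networks with one input. For deep multivariate networks, even the order of the norm needed to fit the noise was unknown.

We show that the effective smoothness at depth $L$ is given by
$$
s_2=\frac{d+3}{2},\qquad s_{L+1}=\frac d2+2-\frac d{s_L}. \tag{1}
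$$
Our upper and lower bounds match up to constants for $d\ge4$. The absence of logarithmic factors is what allows us to prove tempered overfitting.

Section 2 reviews earlier work, and Section 3 states the entropy theorem. Sections 4 and 5 apply it to approximation and to noisy interpolation. Section 6 lists what remains open. All proofs are in the appendices.

**Notations.** Let $\Omega=[0,1]^d$, $\tilde x=(x,1)$, $t_+=\max(t,0)$ and $N_j=2^{jd}$. The $N_j$ dyadic cubes of level $j$ are taken to partition $\Omega$. We write $\operatorname{aco}$ for the absolutely convex hull and $\|\cdot\|_{q,\nu}$ for the norm of $L^q(\nu)$. When no measure is named, it is Lebesgue measure. The entropy $H(\delta,\mathcal F,X)$ is the logarithm of the least number of $\delta$-balls of $X$ that cover $\mathcal F$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on $d$, $L$, fixed exponents and, in Section 5, the bounds on the input density.

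## 2 Review of existing results

**Two-layer networks.** Siegel and Xu (2024) proved that the unit ball has $L^2$ entropy of order $\delta^{-2d/(d+3)}$, and Parhi and Nowak (2023) derived near-minimax regression rates. Functions with $(d+3)/2$ square-integrable derivatives have finite norm (Bach, 2017; Mao et al., 2024). Yang and Zhou (2024) approximate $\alpha$-Hölder functions with norm $K$ to accuracy $K^{-2\alpha/(d+3-2\alpha)}$.

**Deep networks with bounded path norm.** These classes have Rademacher complexity $O(n^{-1/2})$ and entropy $O(\delta^{-2})$ (Neyshabur et al., 2015; Golowich et al., 2018; Barron and Klusowski, 2018). For Hölder functions, Jiao et al. (2023) proved the approximation rate $K^{-\alpha/(d+1)}$ and, when $d>2\alpha$, the lower bound $(K\sqrt L)^{-2\alpha/(d-2\alpha)}$.

**Depth separation in norm.** The associated function spaces were studied by E and Wojtowytsch (2020) and Nakhleh and Nowak (2026). In one dimension they do not grow beyond depth two. Ongie et al. (2020) and Parkinson et al. (2024) separate depth two from depth three.

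**Interpolation of noisy data.** Joshi et al. (2024) showed that univariate two-layer minimum-norm interpolation is tempered in $L^1$ and catastrophic in $L^2$. Kornowski et al. (2023) treated classification in dimension one and in very high dimension. Inconsistency in fixed dimension is known for Laplace kernels and Sobolev norms (Rakhlin and Zhai, 2019; Karhadkar et al., 2026). Harel et al. (2024) proved tempered overfitting for deep threshold networks with binary weights, selected by size or at random.

## 3 Metric entropy of path-norm balls

### 3.1 Definition

Define classes of functions on $\Omega$ by
$$
\mathcal B_1=\{x\mapsto\theta^\top\tilde x:\|\theta\|_1\le1\},\qquad
\mathcal B_{L+1}=\overline{\operatorname{aco}}\,\{g_+:g\in\mathcal B_L\},
$$
with closure in the uniform norm. Thus $\mathcal B_L$ is the closure of the networks with $L$ affine layers, of any width, in which the incoming weights and bias of each unit have $\ell_1$ norm at most one. The *path norm* is
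$$
\|f\|_{(L)}=\inf\{K>0:f\in K\mathcal B_L\},
$$
and $\mathcal V_L$ is the Banach space on which it is finite. We have $\|1\|_{(L)}=1$, $\|f\|_\infty\le\|f\|_{(L)}$ and $\|f\|_{(L+1)}\le2\|f\|_{(L)}$.

The sequence (1) satisfies $s_L-s_{L+1}=(s_L-2)(s_L-d/2)/s_L$. For $d\ge2$ it therefore decreases strictly to $\max(2,d/2)$.

| $d$ | $s_2$ | $s_3$ | $s_4$ | $s_5$ | limit |
|---|---|---|---|---|---|
| 3 | 3 | 2.5 | 2.3 | 2.196 | 2 |
| 4 | 3.5 | 2.857 | 2.6 | 2.462 | 2 |
| 10 | 6.5 | 5.462 | 5.169 | 5.065 | 5 |

### 3.2 Theoretical studies of the path norm

The first result bounds the cost of an arbitrary pattern at scale $2^{-j}$. Let $\psi$ be the cardinal B-spline of order $D=d+4$, which is supported on $[0,D]$. Put
$$
\psi_{j,y}(x)=\prod_{i=1}^d\psi(2^jx_i-y_i),\qquad y\in\Gamma_j=\{1-D,\dots,2^j-1\}^d .
$$
For each $j$, these functions are nonnegative and sum to one on $\Omega$. The proof of the following bound is in Appendix B.1.

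**Proposition 1.** *Let $d\ge3$ and $L\ge2$. For all $j\ge0$ and all coefficients $b$,*
$$
\Big\|\sum_{y\in\Gamma_j}b_y\psi_{j,y}\Big\|_{(L)}\lesssim2^{js_L}\|b\|_\infty .
$$

Our main theorem, proved in Appendix B.2, shows that this construction is optimal.

**Theorem 2 (Metric entropy).** *Let $L\ge2$ and $1\le q\le2$. As $\delta\to0$,*

1. *if $d\ge4$, then $H(\delta,\mathcal B_L,L^q)\asymp\delta^{-d/s_L}$;*
2. *if $d=3$, then $H(\delta,\mathcal B_L,L^q)=\delta^{-d/s_L+o(1)}$.*

**Remark 1.** Both proofs lead to the recursion (1). In the construction, a new layer multiplies a random pattern of scale $h$, built from univariate functions of cost $h^{-2}$, by a function of scale $\ell$ and cost $\ell^{-s_L}$. Averaging such products gives any pattern of scale $h$ at cost $(h^{-2}+\ell^{-s_L})(\ell/h)^{d/2}$, and the best choice is $\ell=h^{2/s_L}$.

For the converse, every network is a difference of convex functions, so its details at scale $h$ have $L^1$ norm $O(h^2)$. Consequently the details of $g_+$ at that scale are governed by the entropy of $g$ at accuracy $h^2$.

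**Remark 2.** For $d\ge4$, uniform inputs and Gaussian noise, Theorem 2 and the entropy equation $H(\delta)\asymp n\delta^2$ of Yang and Barron (1999) show that the minimax squared $L^2$ risk over $\mathcal B_L$ has order $n^{-2s_L/(2s_L+d)}$.

## 4 Application 1: Approximation under a norm constraint

Let $\mathcal H^\alpha$ be the unit ball of the Hölder space of order $\alpha$ on $\Omega$. The next theorem is proved in Appendix B.3.

**Theorem 3 (Approximation and depth separation).** *Let $d\ge4$, $L\ge2$ and $K\ge1$.*

1. *If $0<\alpha<s_L$, then*
$$
\sup_{f\in\mathcal H^\alpha}\ \inf_{g\in K\mathcal B_L}\|f-g\|_\infty\asymp K^{-\alpha/(s_L-\alpha)} .
$$
*If $\alpha>s_L$, then $\mathcal H^\alpha\subset C\mathcal B_L$.*
2. *We have*
$$
\sup_{f\in\mathcal B_{L+1}}\ \inf_{g\in K\mathcal B_L}\|f-g\|_{2}\gtrsim K^{-s_{L+1}/(s_L-s_{L+1})} .
$$
*The inclusion $\mathcal V_L\subset\mathcal V_{L+1}$ is strict, and this also holds for $d=3$.*

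For $L=2$, part 1 is the rate of Yang and Zhou (2024). Each further layer improves the exponent. For $\alpha<d/2$ it tends to $2\alpha/(d-2\alpha)$, so the exponent in the lower bound of Jiao et al. (2023) is approached with depth but attained at no fixed depth.

## 5 Application 2: Tempered overfitting of deep networks

### 5.1 Preliminaries for noisy interpolation

Let $X_1,\dots,X_n$ be independent with law $P$, whose density on $\Omega$ lies between two positive constants. We observe $Y_i=f^*(X_i)+\xi_i$, where $f^*$ is continuous and the $\xi_i\sim N(0,\sigma^2)$ are independent of each other and of the inputs.

An *interpolant* is a function with $f(X_i)=Y_i$ for all $i$. Let $M_n$ be the least value of $\|f\|_{(L)}$ among interpolants. By Carathéodory's theorem, applied layer by layer, it is attained by a network of finite width.

### 5.2 The error of minimum-norm interpolants

**Theorem 4 (Tempered overfitting).** *Let $d\ge8$, $L\ge3$ and $\kappa\ge1$. There are $0<c<C$, depending only on $d$, $L$, $\kappa$ and the density bounds, such that for every $f^*$ and $\sigma>0$ the following hold with probability tending to one.*

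1. *$c\,\sigma n^{s_L/d}\le M_n\le C\sigma n^{s_L/d}$.*
2. *Every interpolant with $\|f\|_{(L)}\le\kappa M_n$ satisfies*
$$
c\,\sigma\le\|f-f^*\|_{1,P}\le C\sigma . \tag{2}
$$
3. *For $L=3$, (2) also holds for every interpolating network whose sum of squared weights and biases is within a factor $\kappa$ of the infimum over all widths.*

The proof is in Appendix B.4. The theorem uses the loss for which Joshi et al. (2024) proved tempered behavior in the univariate two-layer case, and part 3 uses their Euclidean penalty. The constants do not depend on the target function.

## 6 Conclusion

We determined the entropy of deep path-norm balls and used it to obtain optimal approximation rates, a strict depth hierarchy, and tempered overfitting at every depth $L\ge3$.

Several cases remain open. (1) We do not determine the exponent for $d=2$, or the lower-order factors for $d=3$. (2) Theorem 4 assumes $d\ge8$, mainly to absorb the cost of separating the closest pairs of inputs. (3) For the Euclidean penalty we treat only three layers. (4) We do not track how the constants in (2) depend on $d$ and $L$.

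## Appendix A. Definitions and auxiliary lemmas

Throughout, $d\ge3$. Centers of a cover can be moved into the covered set by doubling the radius, and we do this without comment.

**Lemma 1 (Standard covering bounds).**

(a) *If $\mathcal F$ lies in the closure of the set of convergent sums $\sum_jf_j$ with $f_j\in\mathcal F_j$, then $H(2\sum_j\delta_j,\mathcal F)\le\sum_jH(\delta_j,\mathcal F_j)$.*

(b) *In dimension $N$, a ball of radius $\delta$ is covered by $(3/t)^N$ balls of radius $t\delta$, for $0<t\le1$.*

(c) *(Maurey; see Pisier, 1981.) If $2\le r<\infty$ and $A$ is a finite subset of the ball of radius $R$ in an $L^r$ space, then for all $\delta>0$,*
$$
H(\delta,\operatorname{aco}A,L^r)\le C_r(R/\delta)^2\log(2|A|+1).
$$

(d) *At most $\binom{2N+\lfloor m\rfloor}{\lfloor m\rfloor}$ points of $\mathbb Z^N$ have $\ell_1$ norm at most $m$.*

**Lemma 2 (Summation over scales).** *Let $0\le\omega<\gamma\le1/2$ and $m_0\ge1$. Let $\mathcal F$ and $(\mathcal F_j)_{j\ge0}$ be as in Lemma 1(a), with $\dim\operatorname{span}\mathcal F_j\lesssim N_j$. Suppose that, for all $j$ and all real $0<m\le\min(N_j,m_0)$,*
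$$
H\big(CN_j^{-\gamma}m^{-1/2}(N_j/m)^\omega,\ \mathcal F_j\big)\lesssim m\log(eN_j/m). \tag{3}
$$
*Then $H(C'm_0^{-1/2-\gamma},\mathcal F)\lesssim m_0$.*

*Proof.* Put $\lambda=N_j/m_0$, and fix $\eta>0$ with $\eta/2+(1+\eta)\omega<\gamma$.

If $\lambda\ge1$, use (3) with $m=m_0\lambda^{-\eta}$. The radius is $Cm_0^{-1/2-\gamma}\lambda^{-\gamma+\eta/2+(1+\eta)\omega}$, and the entropy is $O(m_0\lambda^{-\eta}\log(e\lambda))$.

If $\lambda<1$, use (3) with $m=N_j$ and refine by Lemma 1(b) with $t=\lambda^2$. The radius is $Cm_0^{-1/2-\gamma}\lambda^{3/2-\gamma}$, and the entropy is $O(m_0\lambda\log(e/\lambda))$.

Since $\lambda$ runs through a geometric sequence, Lemma 1(a) finishes the proof. ∎

**Definition 1.** Let $\pi$ be the finite measure on $\mathbb R^{d+1}$ obtained by adding

- surface measure times Lebesgue measure on $\{(w,-t):\|w\|_2=1,\ |t|\le\sqrt d\}$,
- Lebesgue measure on the segments $\{(e_i,-t):0\le t\le1\}$, and
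- unit masses at the $d+1$ standard basis vectors.

Let $\|g\|_{\mathcal K}$ be the infimum of $\|a\|_{2,\pi}$ over representations $g(x)=\int a(\theta)(\theta^\top\tilde x)_+\,d\pi(\theta)$ on $\Omega$.

By Cauchy–Schwarz, $\|g\|_{(2)}\lesssim\|g\|_{\mathcal K}$. Write $W^s$ for the $L^2$ Sobolev space of order $s$. The next lemma is the embedding of Bach (2017) and Mao et al. (2024), in the form that we need.

**Lemma 3.** *We have $\|x\mapsto\rho(x_i)\|_{\mathcal K}\lesssim\|\rho\|_{W^2[0,1]}$ and $\|f\|_{\mathcal K}\lesssim\|f\|_{W^{(d+3)/2}(\mathbb R^d)}$.*

*Proof.* On an interval $[t_0,t_1]$, Taylor's formula reads
$$
\varphi(t)=\varphi(t_0)+\varphi'(t_0)(t-t_0)+\int_{t_0}^{t_1}\varphi''(u)(t-u)_+\,du. \tag{4}
$$
This gives the first claim. For the second, Fourier inversion in polar coordinates gives $f(x)=\int_{\|w\|_2=1}f_w(w^\top x)\,dw$, where
$$
f_w(t)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\hat f(uw)u^{d-1}e^{iut}\,du .
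$$
By Plancherel's theorem,
$$
\int\|f_w\|_{W^2(\mathbb R)}^2\,dw\lesssim\int_{\mathbb R^d}|\hat f(v)|^2\|v\|^{d-1}(1+\|v\|)^4\,dv .
$$
Apply (4) to each $f_w$ on $[-\sqrt d,\sqrt d]$. The atoms of $\pi$ represent the affine terms. ∎

**Lemma 4 (Products).** *Let $K\ge1$. If $\|g_i\|_\infty\le1$ and $\|g_i\|_{(L)}\le K$ for $i=0,\dots,d$, then $\|\prod_ig_i\|_{(L+1)}\lesssim K$.*

*Proof.* By polarization, the product is a fixed linear combination of the functions $(\sum_i\pm g_i)^{d+1}$. Apply (4) to $t^{d+1}$ on $[-d-1,d+1]$. Each function $(\sum_i\pm g_i-u)_+$ that occurs has $(L+1)$-norm at most $(d+1)(K+1)$. ∎

To treat sample points and Lebesgue measure together, we use the following measures.

**Definition 2.** A measure is *admissible of level $J$* if it has the form
$$
\nu=\mathrm{Leb}+N_J^{-1}\sum_{z\in Z}\delta_z,
$$
where $Z$ has at most one point in each dyadic cube of level $J$.

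Let $\Pi_j$ be the orthogonal projection in $L^2(\mathrm{Leb})$ onto functions that are affine on each cube of level $j$. Put $T_jf(x)=f(x)$ if $j>J$ and $x\in Z$, and $T_jf(x)=\Pi_jf(x)$ otherwise. Set $T_{-1}=0$ and $\Delta_j=T_j-T_{j-1}$.

**Lemma 5.** *Let $1\le r<q<\infty$. The following bounds are uniform over admissible $\nu$.*

(a) *$\|T_jf\|_{q,\nu}\lesssim\|f\|_{q,\nu}$.*

(b) *For $f\in\mathcal B_L$, we have $\|f-T_jf\|_{1,\nu}\lesssim4^{-j}$ and $\|f-T_jf\|_\infty\lesssim2^{-j}$.*

(c) *The range of $\Delta_j$ has dimension $O(N_j)$. For $0<m\le N_j$, its unit ball in $L^r(\nu)$ has entropy $O(m\log(eN_j/m))$ in $L^q(\nu)$ at radius $C(N_j/m)^{1/r-1/q}$.*

*Proof.* On a cube $Q$ of level $j$,
$$
\sup_Q|\Pi_jf|\lesssim N_j\int_Q|f|\,dx. \tag{5}
$$
Also $\nu(Q)\le2/N_j$ if $j\le J$. This proves (a).

For (b), every $f\in\mathcal B_L$ equals $u-v$, where $u,v$ are convex on $\mathbb R^d$ and 1-Lipschitz for the $\ell_\infty$ norm. Indeed, $(u-v)_+=\max(u,v)-v$, and the property passes to absolutely convex combinations and, by Arzelà–Ascoli, to limits. The uniform bound follows from Lipschitz continuity and (5).

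Let $Q$ have center $x$ and side $h=2^{-j}$, and let $a$ be a supporting affine function of $u$ at $x$. The function $u-a$ is convex and nonnegative, and $Q$ lies in the convex hull of the points $x\pm dh\,e_i$. Hence
$$
\sup_Q|u-a|\le\sum_{i=1}^d\big[u(x+dh\,e_i)-2u(x)+u(x-dh\,e_i)\big].
$$
Along a row of cubes in direction $i$, the $i$th term telescopes to $O(h)$. There are $h^{1-d}$ such rows. The same argument applies to $v$, so (5) gives
$$
N_j^{-1}\sum_Q\sup_Q|f-\Pi_jf|\lesssim h^2 .
$$
This proves (b), since the atoms contribute nothing when $j>J$.

For (c), describe an element of the range by the values of its affine pieces at $d+1$ fixed affinely independent points of each cube. When $j=J+1$, also record its values on $Z$. For $j>J+1$ it vanishes on $Z$. There are $O(N_j)$ coordinates $v_i$, and the $L^q(\nu)$ norm is equivalent to $(N_j^{-1}\sum|v_i|^q)^{1/q}$. The same holds for $r$.

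The claim is now the classical estimate of Schütt (1984), whose proof is short. If $\sum|v_i|^r\le N_j$, round each $v_i$ toward zero to a multiple $tz_i$ of $t=(N_j/m)^{1/r}$. The error is at most $t^{1-r/q}$, and $\sum|z_i|\le\sum|z_i|^r\le m$. Apply Lemma 1(d). ∎

## Appendix B. Proofs of theoretical results

### B.1 Proof of Proposition 1

The spline $\sum_yb_y\psi_{j,y}$ has $W^s(\mathbb R^d)$ norm $O(2^{js}\|b\|_\infty)$ for $s=0$ and $s=d+2$, and hence for all intermediate $s$. Lemma 3 gives the case $L=2$.

Assume the claim at depth $L$. Put $k=\lfloor2j/s_L\rfloor\le j$. For $z\in\Gamma_k$, let $I_z$ be the set of $y\in\Gamma_j$ for which the supports of $\psi_{j,y}$ and $\psi_{k,z}$ meet. We prove the stronger bound
$$
\Big\|\sum_yb_y\psi_{j,y}\Big\|_{(L+1)}\lesssim4^jA,\qquad A=\max_{z\in\Gamma_k}\Big(\sum_{y\in I_z}b_y^2\Big)^{1/2}. \tag{6}
$$
Since $|I_z|\lesssim2^{(j-k)d}$, the right side is $O(2^{j(2+d/2-d/s_L)}\|b\|_\infty)$, as required.

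Take independent uniform signs $\varepsilon_{i,m}$ and put $\varepsilon_y=\prod_{i=1}^d\varepsilon_{i,y_i}$. These variables are orthonormal, and Khintchine's inequality applied in each coordinate gives $\mathbb E|\sum a_y\varepsilon_y|\gtrsim\|a\|_2$. Thus the functional
$$
\sum_{y\in I_z}a_y\varepsilon_y\longmapsto\sum_{y\in I_z}a_yb_y
$$
has norm $O(A)$ on a subspace of $L^1$. By the Hahn–Banach theorem, there is a random variable $V_z$ with
$$
|V_z|\lesssim A,\qquad\mathbb E[V_z\varepsilon_y]=b_y\quad(y\in I_z).
$$

Define
$$
U=\sum_{z\in\Gamma_k}V_z\psi_{k,z},\qquad\rho_i(x)=\sum_{m=1-D}^{2^j-1}\varepsilon_{i,m}\psi(2^jx_i-m).
$$
We have $|\rho_i|\le1$, and Lemma 3 gives $\|\rho_i\|_{(L)}\lesssim4^j$. Also $|U|\lesssim A$, and the induction hypothesis gives $\|U\|_{(L)}\lesssim2^{ks_L}A\le4^jA$. By Lemma 4, $\|U\prod_i\rho_i\|_{(L+1)}\lesssim4^jA$ for every choice of signs. Finally, on $\Omega$,
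$$
\mathbb E\Big[U\prod_i\rho_i\Big]=\sum_{y,z}\mathbb E[V_z\varepsilon_y]\,\psi_{k,z}\psi_{j,y}=\sum_yb_y\psi_{j,y}.
$$
Convexity of the norm proves (6). ∎

### B.2 Proof of Theorem 2

For $1<\beta<2$, let $\mathrm E(L,\beta)$ be the following statement: there is $p<\infty$ with $1/p+1/\beta<1$ such that
$$
H(\delta,\mathcal B_L,L^p(\nu))\lesssim\delta^{-\beta}
$$
uniformly over $\delta>0$ and admissible $\nu$. The entropy vanishes for $\delta\ge2$, so only small $\delta$ matters.

We begin at depth two. Interpolation in the parameters of a neuron follows Siegel and Xu (2024), but we need a norm stronger than $L^2$.

**Lemma 6.** *If $d\ge4$, then $\mathrm E(2,d/s_2)$ holds. If $d=3$, then $\mathrm E(2,\beta)$ holds for every $\beta\in(1,2)$.*

*Proof.* Let $p\ge4$ satisfy $p(d-3)<4d-6$. We show that
$$
H(Cm_0^{-1/2-3/(2d)},\mathcal B_2,L^p(\nu))\lesssim m_0\qquad(m_0\ge1). \tag{7}
$$
The lemma follows by taking $p=(4d-7)/(d-3)$ if $d\ge4$, and $p$ large if $d=3$.

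We may assume $m_0\le N_J$. For larger $m_0$, cover the Lebesgue part using the case $Z=\emptyset$, in which $J$ is arbitrary. Cover the atomic part by refining the cover for $N_J$ with Lemma 1(b), at an additional entropy of $O(N_J\log(em_0/N_J))=O(m_0)$.

*Decomposition.* By homogeneity and Lemma 1(a), it suffices to treat the hull of the functions $(\theta^\top\tilde x)_+$ with $\theta$ in one face of $[-1,1]^{d+1}$. Interpolate $\theta\mapsto(\theta^\top\tilde x)_+$ multilinearly on the grid of mesh $h=2^{-j}$ in this face.

For each $\theta$, the difference between the interpolants of levels $j$ and $j-1$ is a convex combination of its values $a_v(x)$ at the $O(N_j)$ grid points $v$. The interpolant of level $-1$ is taken to be zero. Since interpolation reproduces affine functions,
$$
|a_v|\lesssim h\mathbf 1_{E_v},\qquad E_v=\{x\in\Omega:|v^\top\tilde x|\le Ch\}.
$$
We verify (3) for $\mathcal F_j=\operatorname{aco}\{a_v\}$ with
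$$
\gamma=\frac3{2d},\qquad\omega=\frac12-\frac{2-3/d}{p}\in\Big[\frac1{2d},\gamma\Big).
$$
For $m<1$, the radius in (3) is at least $Ch$, so one ball suffices. Let $1\le m\le\min(N_j,N_J)$ and put $\lambda=N_j/m$ and $\bar h=m^{-1/d}=h\lambda^{1/d}$.

*Overlap of the slabs.* Because $\bar h\ge\max(h,2^{-J})$,
$$
\nu(E_v)\lesssim\bar h,\qquad\nu(E_v\cap E_{v'})\lesssim\frac{\bar h^2}{\|v-v'\|+h}. \tag{8}
$$
To see this, replace each atom by its cube, which widens the slabs to $C\bar h$. Then pass from a set $E\subset\Omega$ to its cone $\{t\tilde x:x\in E,\ 0<t\le1\}$, whose volume is $|E|/(d+1)$. The cone lies in the intersection of the unit cube with central slabs normal to $v$ and $v'$, and the sine of their angle is at least $c\|v-v'\|$.

Fix $\mu$ with $\|\mu\|_1\le1$. Put $w_v=\min(|\mu_v|,1/m)$ and $S=\sum_vw_v\mathbf 1_{E_v}$. Each $x$ lies in $O(hN_j)$ of the slabs, so $S\lesssim h\lambda$. Splitting the next sum at distance $\lambda^{-1/d}$, and using $w_{v'}\le1/m$ for the near points and $\sum w_{v'}\le1$ for the far points, gives
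$$
\sum_{v'}\frac{w_{v'}}{\|v-v'\|+h}\lesssim\lambda^{1/d}.
$$
Thus (8) yields $\int S\,d\nu\lesssim m^{-1/d}$ and $\int S^2d\nu\lesssim h^2\lambda^{3/d}$. Consequently $\int S^{p/2}d\nu\lesssim h^{p/2}\lambda^{p\omega}$.

*Rounding.* Round the numbers $m\mu_v$ independently and without bias to adjacent integers $z_v$. The errors $z_v/m-\mu_v$ are bounded by $1/m$ and have variance at most $w_v/m$. Rosenthal's inequality gives
$$
\mathbb E\Big\|\sum_v\Big(\frac{z_v}m-\mu_v\Big)a_v\Big\|_{p,\nu}^p
\lesssim h^p\int\Big[\Big(\frac Sm\Big)^{p/2}+\frac S{m^{p-1}}\Big]d\nu
\lesssim\big(h^{3/2}m^{-1/2}\lambda^\omega\big)^p .
$$
For the second term we used $h=(m\lambda)^{-1/d}$, $m\ge1$ and $\omega\ge1/(2d)$.

Also $\mathbb E\|z\|_1\le m$. By Markov's inequality, some outcome satisfies both bounds up to a factor of three. Lemma 1(d) gives (3), and Lemma 2 gives (7). ∎

The induction step combines Lemma 5(b) with chaining inside a convex hull, a technique used by Carl et al. (1999).

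**Lemma 7.** *If $\mathrm E(L,\beta)$ holds, then so does $\mathrm E(L+1,\bar\beta)$, where $1/\bar\beta=1/2+\gamma$ and $\gamma=(2-\beta)/d$.*

*Proof.* Let $p'=p/(p-1)$, so that $p'<\beta$. Choose $\vartheta\in(p'/2,\beta/2)$ and define $r\in(2,p)$ by $1/r=1-\vartheta+\vartheta/p$. Taking $\vartheta$ close to $p'/2$ makes $r$ close to 2. We can then choose $q\in(r,\infty)$ with
$$
1/r-\gamma<1/q<1/2-\gamma . \tag{9}
$$

For $k\ge0$, take a $2^{-k}$-net $\mathcal G_k\subset\mathcal B_L$ in $L^p(\nu)$ with $\log|\mathcal G_k|\lesssim2^{k\beta}$, and let $\mathcal G_{-1}=\{0\}$. Put
$$
\mathcal A_k=\{g_+-g'_+:g\in\mathcal G_k,\ g'\in\mathcal G_{k-1},\ \|g-g'\|_{p,\nu}\le3\cdot2^{-k}\}\subset2\mathcal B_{L+1}.
$$
Then $\log(2|\mathcal A_k|+1)\lesssim2^{k\beta}$. For each $g\in\mathcal B_L$, we have $g_+=\sum_ka_k$ in $L^p(\nu)$ with $a_k\in\mathcal A_k$.

For $a\in\mathcal A_k$, Lemma 5 gives $\|a-T_ja\|_{p,\nu}\lesssim2^{-k}$ and $\|a-T_ja\|_{1,\nu}\lesssim4^{-j}$. By Hölder's inequality,
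$$
\|a-T_ja\|_{r,\nu}\lesssim\min\{2^{-k},\ 4^{-j(1-\vartheta)}2^{-k\vartheta}\}.
$$
With $\zeta=\min(1-\beta/2,\ \beta/2-\vartheta)>0$, this becomes
$$
2^{k\beta/2}\|a-T_ja\|_{r,\nu}\lesssim N_j^{-\gamma}\,2^{-\zeta|k-2j|}. \tag{10}
$$
The same bound holds for $\Delta_ja$.

Apply Lemma 1(c) to $\Delta_j\mathcal A_k$ at radius $c\,\delta\,2^{-\zeta|k-2j|/2}$, and sum over $k$ by Lemma 1(a). We obtain
$$
H(\delta,\Delta_j\mathcal B_{L+1},L^r(\nu))\lesssim N_j^{-2\gamma}\delta^{-2}\qquad(\delta>0).
$$
Take $\delta=N_j^{-\gamma}m^{-1/2}$ and cover each ball by Lemma 5(c). This proves (3) in $L^q(\nu)$ for $\mathcal F_j=\Delta_j\mathcal B_{L+1}$, with $\omega=1/r-1/q$.

By (9), $\omega<\gamma$ and $1/q+1/\bar\beta<1$. Since $f=\sum_j\Delta_jf$ uniformly for $f\in\mathcal B_{L+1}$, Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* If $\beta=d/s_L$ in Lemma 7, then $\bar\beta=d/s_{L+1}$. Hence $\mathrm E(L,d/s_L)$ holds for all $L\ge2$ when $d\ge4$. For $d=3$, start from $\beta>1$ and let $\beta\downarrow1$. These statements give the upper bounds.

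For the lower bound, choose $\asymp N_j$ splines $\psi_{j,y}$ with disjoint supports inside $\Omega$. By Proposition 1, all the functions $c\,2^{-js_L}\sum_y\pm\psi_{j,y}$ lie in $\mathcal B_L$. By the Varshamov–Gilbert bound, $e^{cN_j}$ of them are separated by $c\,2^{-js_L}$ in $L^1$. ∎

### B.3 Proof of Theorem 3

For $\alpha<D-1$, every $f\in\mathcal H^\alpha$ has a uniformly convergent expansion $\sum_j\sum_yb^{(j)}_y\psi_{j,y}$ with $\|b^{(j)}\|_\infty\lesssim2^{-j\alpha}$ (DeVore and Popov, 1988). If $\alpha<s_L$, truncation at level $J$ has error $O(2^{-J\alpha})$ and, by Proposition 1, norm $O(2^{J(s_L-\alpha)})$. This gives the upper bound. If $\alpha>s_L$, we may assume $\alpha<D-1$, and the series converges in $\mathcal V_L$.

For the lower bounds, suppose that $H(\delta,\mathcal F,L^2)\gtrsim\delta^{-d/\alpha}$ for small $\delta$, where $\alpha<s_L$. If $\mathcal F$ lies within a small distance $\delta$ of $K\mathcal B_L$, then
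$$
\delta^{-d/\alpha}\lesssim H(2\delta,\mathcal F,L^2)\le H(\delta/K,\mathcal B_L,L^2)\lesssim(K/\delta)^{d/s_L}.
$$
Therefore $\delta\gtrsim K^{-\alpha/(s_L-\alpha)}$. Apply this to $\mathcal H^\alpha$, whose entropy is classical, and to $\mathcal B_{L+1}$ with $\alpha=s_{L+1}$.

If $\mathcal V_L=\mathcal V_{L+1}$, the open mapping theorem gives $\mathcal B_{L+1}\subset K\mathcal B_L$ for some $K$. This contradicts Theorem 2 for every $d\ge3$. ∎

### B.4 Proof of Theorem 4

Here $d\ge8$ and $L\ge3$, so $4<s_L<s_{L-1}<d$. We need three lemmas. The first constructs an interpolant.

**Lemma 8.** *With probability tending to one, for all $t_1,\dots,t_n$ with $|t_i|\le|\xi_i|+\sigma$ there is $g$ with $g(X_i)=t_i$ and $\|g\|_{(L)}\lesssim\sigma n^{s_L/d}$.*

*Proof.* Choose $J$ with $N_J\asymp n$. Let $j_i$ be the least $j\ge J$ such that all other inputs are at $\ell_\infty$ distance more than $D2^{-j}$ from $X_i$. A union bound over pairs gives $\max_ij_i\le J^*$ with probability tending to one, where $N_{J^*}\asymp n^2\log n$.

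Put $b_y^{(j)}=t_i$ if $j_i=j$ and $\psi_{j,y}(X_i)\ne0$, and put $b_y^{(j)}=0$ if there is no such $i$. The support of such a spline contains no other input. Hence $g=\sum_{j,y}b_y^{(j)}\psi_{j,y}$ satisfies $g(X_i)=t_i$.

We apply (6) with $k=\lfloor2j/s_{L-1}\rfloor$. Fix $j$ and $z\in\Gamma_k$. Let $B$ be a cube of side $O(2^{-k})$ containing the $2D2^{-j}$-neighborhoods of the supports indexed by $I_z$. By Chernoff's bound, with probability $1-O(n^{-4})$ it contains at most $m=C(n2^{-kd}+\log n)$ inputs.

Call an input in $B$ *late* if it lies within $2D2^{-j}$ of an input in $B$ with smaller index. While at most $m$ inputs have landed in $B$, the conditional probability that the next input is late is $O(m2^{-jd})$. So with probability $1-O(n^{-4})$, the number of late inputs is
$$
O(n^22^{-(j+k)d}+\log n). \tag{11}
$$

For $j>J$, every input that contributes to $(b^{(j)}_y)_{y\in I_z}$ lies within $2D2^{-j}$ of a late input. The contributing inputs are $D2^{-j}$-separated, so their number is also bounded by (11). For $j=J$, the same bound follows from the count $m$.

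Conditioning on the inputs, the chi-square tail bound gives
$$
\sum_{y\in I_z}\big(b_y^{(j)}\big)^2\lesssim\sigma^2\big(n^22^{-(j+k)d}+\log n\big)
$$
with probability $1-O(n^{-4})$. There are $O(n^3)$ pairs $(j,z)$. Since $4^j2^{-kd/2}\asymp2^{j(s_L-d/2)}$, (6) yields
$$
\|g\|_{(L)}\lesssim\sigma n\sum_{j\ge J}2^{j(s_L-d)}+\sigma4^{J^*}\sqrt{\log n}\lesssim\sigma n^{s_L/d}.
$$
The last step uses $4<s_L<d$. ∎

The second lemma bounds a function by its sample values. Let $P_n$ be the empirical measure of the inputs.

**Lemma 9.** *With probability tending to one, every $u\in\mathcal V_L$ satisfies*
$$
\|u\|_{1,P}\lesssim\|u\|_{1,P_n}+n^{-s_L/d}\|u\|_{(L)} .
$$

*Proof.* Let $\beta=d/s_L$ and take $p$ from $\mathrm E(L,\beta)$. Choose $q<p$ such that $1/\tau:=1/\beta+1/q<1$. Let $P_n'$ be the empirical measure of an independent sample.

*Covering the double sample.* Choose $N_J\asymp n$, and let $n_Q$ count the points of the double sample in the cube $Q$ of level $J$. The variables $4^{n_Q}$ have bounded second moments and, by negative association, nonpositive covariances. Thus $\sum_Q4^{n_Q}\lesssim n$ with probability tending to one.

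On this event, the double sample splits into sets $Z_1,Z_2,\dots$, each with at most one point per cube and with $|Z_k|\lesssim n4^{-k}$. Apply $\mathrm E(L,\beta)$ to $Z_k$ at radius $\delta k^{2/\beta}$. Passing from $L^p$ to $L^q$ on $Z_k$ gains a factor $O(4^{-k(1/q-1/p)})$. Summing over $k$ gives
$$
H(\delta,\mathcal B_L,L^q(P_n+P_n'))\lesssim\delta^{-\beta}. \tag{12}
$$

*Level sets.* Let $\mathcal F=n^{1/\beta}\mathcal B_L$. We claim that, for a large constant $K$ and with probability tending to one,
$$
P(|f|>3t)\le8P_n(|f|>t)+Kt^{-\tau} \tag{13}
$$
for all $f\in\mathcal F$ and all dyadic $t\in[1,n^{1/\beta}]$. Note that $nt^{-\tau}\ge n^{1-\tau/\beta}$, a positive power of $n$.

If (13) fails for some $(f,t)$, Chebyshev's inequality shows that, with conditional probability at least $1/2$,
$$
P_n'(|f|>3t)\ge4P_n(|f|>t)+(K/2)t^{-\tau}.
$$
By (12), $\mathcal F$ has a cover of radius $t^{\tau/\beta}$ with $\exp(Cnt^{-\tau})$ centers. The center $f_0$ nearest to $f$ satisfies $(P_n+P_n')(|f-f_0|>t)\le t^{-\tau}$. So the counts $A=nP_n(|f_0|>2t)$ and $A'=nP_n'(|f_0|>2t)$ satisfy
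$$
A'\ge4A+(K/2-5)nt^{-\tau}.
$$

Condition on the double sample and swap each pair of points independently. The cover and $A+A'$ are unchanged. The displayed event forces $A'-A\ge\frac35(A+A')$, so Hoeffding's inequality bounds its probability by $\exp(-\frac9{50}(K/2-5)nt^{-\tau})$. A union bound over the centers and $t$ proves (13).

Multiply (13) by $t$ and sum. Since $\tau>1$ and $\|f\|_\infty\le n^{1/\beta}$, we get $\|f\|_{1,P}\lesssim1+\|f\|_{1,P_n}$. Homogeneity finishes the proof. ∎

The third lemma shows that very fine scales cannot fit the noise. Put $\gamma=s_L/d-1/2$. Fix a large $\Lambda$, and choose $J$ with $\Lambda n\le N_J<2^d\Lambda n$. Let $I$ be the set of indices $i$ such that $X_i$ is the first input in its cube of level $J$. Let $\varepsilon_i=\operatorname{sign}\xi_i$ and
$$
G_n=\sup_{f\in\mathcal B_L}\Big|\sum_{i\in I}\varepsilon_i(f-\Pi_Jf)(X_i)\Big| .
$$

**Lemma 10.** *With probability tending to one, $|I|\ge n/2$ and $G_n\le C\sqrt n\,N_J^{-\gamma}$, where $C$ does not depend on $\Lambda$.*

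*Proof.* Given the earlier inputs, $i\notin I$ has probability $O(1/\Lambda)$. This gives the first claim.

Generate the cubes $Q_1,\dots,Q_n$ of the inputs and, independently, one point $z_Q\sim P(\cdot\mid Q)$ in every cube. We may take $X_i=z_{Q_i}$ for $i\in I$. Condition on $Z=\{z_Q\}$, and let $\nu$ be the corresponding admissible measure. The points $z_{Q_i}$, $1\le i\le n$, are then independent with a common law bounded by $C\nu$.

Use the sets $\mathcal A_k$ from the proof of Lemma 7 at depth $L-1$, with $\beta=d/s_{L-1}$, and write $Ra=a-\Pi_Ja$. By linearity,
$$
G_n\le\sum_k\max_{a\in\mathcal A_k}\Big|\sum_{i\in I}\varepsilon_iRa(z_{Q_i})\Big| .
$$

For $k\le5J/2$, extend the inner sum to all $i\le n$, which can only increase the expectation. Bernstein's maximal inequality, (10) and $\|Ra\|_\infty\lesssim2^{-J}$ bound the expected $k$th term by
$$
C\sqrt n\,N_J^{-\gamma}2^{-\zeta|k-2J|}+C2^{k\beta-J}.
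$$
The second terms sum to $O(2^{J(5\beta/2-1)})$. This is $o(\sqrt nN_J^{-\gamma})$, because $d\ge8$ and $\beta<2$ imply $5\beta/2-1<d/2-2+\beta$.

For $k>5J/2$, use $\sum_{i\in I}Ra(z_{Q_i})^2\le N_J\|Ra\|_{2,\nu}^2$. The sub-Gaussian maximal inequality and (10) bound the expected $k$th term by $CN_J^{1/2-\gamma}2^{-\zeta(k-2J)}$. These terms also sum to $o(\sqrt nN_J^{-\gamma})$.

Hence $\mathbb EG_n\le C\sqrt nN_J^{-\gamma}$ for large $n$. Changing one pair $(X_i,\varepsilon_i)$ changes $G_n$ by $O(2^{-J})$, so its standard deviation is $O(\sqrt n\,2^{-J})$. This is negligible, since $\gamma d=2-\beta<1$. ∎

*Proof of Theorem 4.* All statements below hold with probability tending to one. Fix $\eta\in(0,1/16]$ and a smooth compactly supported $f_0$ with $|f_0-f^*|\le\eta\sigma$ on $\Omega$.

**Part 1.** Lemma 8 with $t_i=Y_i-f_0(X_i)$ gives $M_n\le\|f_0\|_{(L)}+C\sigma n^{s_L/d}$. This proves the upper bound for large $n$, with a constant independent of $f_0$.

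For the lower bound, condition on the inputs and apply $\mathrm E(L,d/s_L)$ with $Z=\{X_i:i\in I\}$. If $M_n\le c_1\sigma n^{s_L/d}$, then $(Y_i)_{i\in I}$ is within Euclidean distance $\sigma\sqrt n/10$ of one of $\exp(Cc_1^{d/s_L}n)$ fixed vectors. As $|I|\ge n/2$, each of these Gaussian small-ball events has probability at most $e^{-cn}$. Choose $c_1$ small.

**Part 2.** Let $u=f-f_0$. Then $|u(X_i)-\xi_i|\le\eta\sigma$, and $\|u\|_{(L)}\le C_0\sigma n^{1/2+\gamma}$ with $C_0$ independent of $\eta$ and $\Lambda$. Lemma 9 and the law of large numbers give the upper bound in (2).

For the lower bound, $\sum_{i\in I}|\xi_i|\ge\sigma n/4$. Split $u=\Pi_Ju+(u-\Pi_Ju)$. The inputs indexed by $I$ lie in distinct cubes, so (5) and Lemma 10 give
$$
\frac{3\sigma n}{16}\le\sum_{i\in I}\varepsilon_iu(X_i)\le CN_J\|u\|_{1,P}+CC_0\Lambda^{-\gamma}\sigma n .
$$
Choose $\Lambda$ so that the last term is at most $\sigma n/8$. Then $\|u\|_{1,P}\ge2c\sigma$, with $c$ independent of $\eta$. Taking $\eta\le c$ proves (2).

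**Part 3.** Let $\mathcal B^\circ=\overline{\operatorname{aco}}\{g_+:\|g\|_{\mathcal K}\le1\}$. In the proof of (6) at depth three, Lemma 3 bounds $U$ and $\rho_i$ in the norm of $\mathcal K$. The proof of Lemma 4 then places their product in $C4^jA\,\mathcal B^\circ$. Since also $\|f_0\|_{\mathcal K}<\infty$, the interpolant from part 1 lies in $M\mathcal B^\circ$ with $M=C\sigma n^{s_3/d}$.

We turn it into a finite network. Let $\phi_\theta=((\theta^\top\tilde X_i)_+)_{i\le n}$ and $\Sigma=\int\phi_\theta\phi_\theta^\top d\pi$. The sample values of the unit ball of $\mathcal K$ form the compact ellipsoid $\{\Sigma^{1/2}v:\|v\|_2\le1\}$. By Carathéodory's theorem, $\Sigma$ is a finite sum $\sum_m\pi_m\phi_{\theta_m}\phi_{\theta_m}^\top$, with $\theta_m$ in the support of $\pi$, $\pi_m\ge0$ and $\sum\pi_m\lesssim1$. Consequently the label vector has a finite representation
$$
(Y_i)_{i\le n}=M\sum_la_l\Big(\sum_mv_{lm}\sqrt{\pi_m}\,\phi_{\theta_m}\Big)_+,\qquad\sum_l|a_l|\le1,\quad\|v_l\|_2\le1 .
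$$
Take first-layer rows $\sqrt{\pi_m}\theta_m$, second-layer rows $\sqrt{|a_l|}\,v_l$, and output weights $M\operatorname{sign}(a_l)\sqrt{|a_l|}$. The three Frobenius norms are at most $C$, $1$ and $M$. After rescaling the layers, the sum of squared parameters is $O(M^{2/3})$.

Conversely, by Cauchy–Schwarz, a three-layer network whose squared parameters sum to $S$ has $\|f\|_{(3)}\lesssim(1+S)^{3/2}$. Every network in part 3 therefore has $\|f\|_{(3)}\lesssim\kappa^{3/2}M\lesssim\kappa^{3/2}M_n$, and part 2 applies. ∎
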